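# Sharp last-iterate rates and loss of norm convergence for a splitting method with varying controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splitting method of Hao, Liu and Cho for a common solution of a fixed point problem, a monotone inclusion and a generalized equilibrium problem in Hilbert space. We assume that a common solution exists, that the steps are exact, and that the controls range over a nontrivial compact box of admissible values. If the controls change at most $k$ times, the worst-case residual of the $n$th iterate, over all problems and dimensions, has exact order $n^{-1/2^{k+2}}$, uniformly in $k$. We also find the exact order under an $\ell^p$ bound on the increments of the controls, for $1\le p\le\infty$. For odd data, the iterates converge in norm if the controls approach their limit in $\ell^2$. The exponent 2 cannot be increased, even for linear data and monotone controls. Independent, identically distributed controls give the sharp root mean square rate $n^{-1/4}$ for each fixed problem. Yet, under a nondegeneracy condition, almost every realization admits no uniform rate and destroys norm convergence for some linear problem.

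**Keywords:** Splitting method, monotone operator, bifunction, control sequence, last iterate, strong convergence.

**2020 MSC:** 47H05, 47J25, 65J15, 90C33.

## 1. Introduction and Preliminaries

A splitting method treats a problem made of several monotone objects by evaluating them one at a time. Convergence theorems for such methods often let the weights and step sizes move freely in compact intervals, with no condition such as $\sum|\alpha_{n+1}-\alpha_n|<\infty$. This paper determines what that freedom costs when a common solution of several problems is sought.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, and let $B$ be a maximal monotone operator with domain in $C$. Let $A,M:C\to H$ be inverse-strongly monotone. Rescaling the data and the step sizes, we may take their constants to be 1, so that
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2,\quad\forall x,y\in C,$$
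and likewise for $M$. Let $F:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

Write $Sol(F,M)=\{x\in C:F(x,y)+\langle Mx,y-x\rangle\ge0,\ \forall y\in C\}$. We call these data a *problem* if
$$\Omega=Fix(S)\cap(A+B)^{-1}(0)\cap Sol(F,M)\ne\emptyset.$$

For $z\in C$, put $B_Fz=\{v:F(z,y)\ge\langle v,y-z\rangle,\ \forall y\in C\}$. This operator is monotone by (R2), and $I+tB_F$ is onto for every $t>0$ by [4]. For $r,t\in(0,2)$, the mappings
$$P_r=(I+rB)^{-1}(I-rA),\qquad Q_t=(I+tB_F)^{-1}(I-tM)$$
are therefore nonexpansive on $C$. Their fixed point sets are $(A+B)^{-1}(0)$ and $Sol(F,M)$. The method of Hao, Liu and Cho [9], without its error term, is
$$x_0\in C,\qquad x_{n+1}=T_{\theta_n}x_n,\qquad T_\theta=\alpha S+(1-\alpha)P_rQ_t,\quad\theta=(\alpha,r,t).\tag{1.1}$$
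Throughout, the controls $\theta_n=(\alpha_n,r_n,t_n)$ belong to a fixed product $\Theta\subset(0,1)\times(0,2)^2$ of compact intervals, and $\Theta$ is not a single point. By [9, Theorem 2.1], $\{x_n\}$ converges weakly to a point of $\Omega$.

The residual
$$\rho(x)=\|x-Sx\|+\|x-P_1x\|+\|x-Q_1x\|$$
vanishes exactly on $\Omega$. Let $W_n=W_n(\theta_0,\dots,\theta_{n-1})$ be the supremum of $\rho(x_n)$ over all Hilbert spaces, all problems and all $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Theta$.

For the Mann iteration of one nonexpansive mapping, varying the weights in a compact subinterval of $(0,1)$ is harmless. The residual is $O(n^{-1/2})$; see [5, 6]. If the mapping is linear, the iterates converge in norm. This is due to Baillon, Bruck and Reich [2] for constant weights and to Bartz, Bauschke and Gao [3] in general.

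For several mappings with a fixed control, Reich and Zalas [14] and Evron et al. [8] obtained upper bounds with exponent $1/4$ for cyclic projections. We use their observation that the squared residuals are controlled by the step length. Last-iterate bounds for random iterations are given in [1] for gradient steps and in [7] for the residual of the mean operator. Norm convergence can fail for nonlinear projections [11] and for linear projections in an unrestricted order [12, 13]. It holds for linear projections that recur with bounded gaps [15].

We show that both one-mapping results fail already for two linear mappings, although both mappings have weight bounded below at every step. Theorem 2.1 gives the exact order of the worst case of $W_n$ in terms of the number of changes of the controls, and in terms of their variation. Each additional change, suitably placed, halves the exponent. Theorem 2.2 gives the sharp summability exponent for norm convergence with odd data. Theorem 2.3 treats random controls. The lower bounds concern the last iterate: Lemma 1.1 shows that the best of the first $n$ iterates always has residual $O(n^{-1/2})$.

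We begin with the tools for the upper bounds.

**Lemma 1.1.** *For $x\in C$, $x^*\in\Omega$ and $\theta,\theta'\in\Theta$:*

(a) $\|x-T_\theta x\|\lesssim\rho(x)$;

(b) $\rho(x)^2\lesssim\|x-x^*\|^2-\|T_\theta x-x^*\|^2\le2\|x-x^*\|\,\|x-T_\theta x\|$;

(c) $\|T_\theta x-T_{\theta'}x\|\lesssim|\theta-\theta'|\,\rho(x)$.

*Proof.* If $y=P_rx$, then $(x-y)/r-Ax\in By$. Monotonicity gives
$$\langle x-y,y-x^*\rangle\ge r\langle Ax-Ax^*,y-x^*\rangle\ge r\|Ax-Ax^*\|^2-r\|Ax-Ax^*\|\|x-y\|\ge-\tfrac r4\|x-y\|^2.$$
Hence
$$\|P_rx-x^*\|^2\le\|x-x^*\|^2-(1-r/2)\|x-P_rx\|^2.\tag{1.2}$$
The same inclusion shows that $y=(I+r'B)^{-1}\big(y+\frac{r'}r(x-y)-r'Ax\big)$, so
$$\|P_{r'}x-P_rx\|\le|1-r'/r|\,\|x-P_rx\|.\tag{1.3}$$
In particular, $\|x-P_rx\|\asymp\|x-P_1x\|$. The same statements hold for $Q_t$.

Now put $z=Q_tx$ and $y=P_rz$. The numbers $\|x-P_rx\|$ and $\|z-y\|$ differ by at most $2\|x-z\|$. Therefore
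$$\rho(x)\asymp\|x-z\|+\|z-y\|+\|y-Sx\|.\tag{1.4}$$
This proves (a). For (b), apply (1.2) twice, and then (1.4), in the identity
$$\|T_\theta x-x^*\|^2=\alpha\|Sx-x^*\|^2+(1-\alpha)\|y-x^*\|^2-\alpha(1-\alpha)\|y-Sx\|^2.$$
For (c), change $\alpha,r,t$ one at a time and use (1.3) and (1.4). □

**Lemma 1.2** ([2])**.** *Let $C=-C$, and let $T:C\to C$ be odd and nonexpansive. If $T^{n+1}x-T^nx\to0$, then $\{T^nx\}$ converges in norm.*

All our examples have a simple form. Take $C=H$, $F=0$, $B=M=0$ and $A=(I-U)/2$, where $S$ and $U$ are linear operators of norm at most 1. We call this a *linear problem*. Then
$$T_\theta=\alpha S+\beta U+(1-\alpha-\beta)I,\qquad\beta=(1-\alpha)r/2.\tag{1.5}$$
If only the $t$-interval of $\Theta$ has positive length, we interchange $A$ with $M$ and $r$ with $t$. We may thus fix a *free coordinate*, $\alpha$ or $r$, whose interval has length at least some $\Delta_0\in(0,1]$.

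For a *word* $(\theta_0,\dots,\theta_{n-1})\in\Theta^n$, put
$$G_n(\theta_0,\dots,\theta_{n-1})=\sup\|(S-U)T_{\theta_{n-1}}\cdots T_{\theta_0}\|,$$
where the supremum is over linear problems. For these problems $2\rho(x)\ge\|(S-U)x\|$, so $W_n\ge G_n/2$.

**Lemma 1.3.** *Let $\{\theta_n\}\subset\Theta$, and suppose that the reversed words satisfy $\inf_nG_n(\theta_{n-1},\dots,\theta_0)>0$. Then, for some linear problem and some $x_0$, the sequence (1.1) converges weakly to 0 but does not converge in norm.*

*Proof.* Let $c>0$ be smaller than the infimum. Taking adjoints, we obtain for each $n$ contractions $S_n,U_n$ and a unit vector $v_n$ such that the iteration started at $(S_n-U_n)v_n$ has norm greater than $c$ at time $n$. It then has norm greater than $c$ at all earlier times.

Let $S,U,v$ be their Hilbert ultraproducts along a free ultrafilter, and put $x_0=(S-U)v$. Then $\|x_n\|\ge c$ for all $n$. A linear contraction and its adjoint have the same fixed vectors. Hence $\langle x_n,x^*\rangle=\langle x_0,x^*\rangle=0$ for $x^*\in\Omega$. By Lemma 1.1(b), $\rho(x_n)\to0$. Every weak cluster point therefore lies in $\Omega\cap\Omega^\perp=\{0\}$. □

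To bound $G_n$ from below, we read (1.5) as a random walk. Given a word, let $\xi_0,\xi_1,\dots$ be independent random variables with
$$\mathbb P(\xi_i=1)=\alpha_i,\qquad\mathbb P(\xi_i=2)=\beta_i,\qquad\mathbb P(\xi_i=0)=1-\alpha_i-\beta_i.$$
The count $K_i=\#\{l<i:\xi_l\ne0\}$ is a noisy clock. A change in the controls lets the walker estimate the error of this clock, in the following sense.

**Definition 1.4.** A word of length $L$ is a *$(w,d,\eta)$-marker* if there are $b,c\in\mathbb R$ and a Borel function $f:\mathbb R\times\{0,1,2\}\to\mathbb R$ such that:

(i) $f(y,\xi)=0$ unless $w<y<b$ and $\xi\ne0$;

(ii) with probability at least $1-\eta$, simultaneously for all $|y|\le w$,
$$y+K_L\ge b,\qquad\Big|\sum_{i<L}f(y+K_i,\xi_i)-c-y\Big|\le d.$$

A *scale* consists of numbers $w_0,w_1,\ldots\ge1$ and positive integers $L_1,L_2,\dots$ such that, with $N_0=0$ and $N_j=L_1+\dots+L_j$,
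$$w_{j-1}^2\ge2\cdot8^{j+1}N_j,\qquad j\ge1.\tag{1.6}$$
A *marker of level $j$* is a $(2w_j,\,2^{-j-1}w_{j-1},\,2^{-j-3})$-marker of length $L_j$. Let $\kappa(n)$ be the least $k\ge0$ with $w_k^2\ge8^{k+2}n$. By (1.6), it exists and $N_{\kappa(n)}<n/2$.

**Lemma 1.5.** *Fix a scale. If a word of length $n$ ends with consecutive markers of levels $\kappa(n),\dots,1$, in this order, then $G_n\ge(20w_0)^{-1/2}$. There is no condition on the word when $\kappa(n)=0$.*

*Proof.* Put $k=\kappa(n)$ and $m_i=\mathbb EK_i$. Put $n_j=n-N_j$ for $0\le j\le k$, and $n_{k+1}=0$. The marker of level $j$ occupies the times $n_j\le i<n_{j-1}$. Let $f_j,b_j,c_j$ be its data.

*Step 1: two measure-preserving maps.* For $X=(y,z_1,\dots,z_k)\in\mathbb R^{k+1}$, define $Y_k=y$ and, for $j=k,\dots,1$,
$$Y_{j-1}=\begin{cases}Y_j-z_j+c_j,&Y_j\ge m_{n_j}+b_j,\\-\infty,&\text{otherwise}.\end{cases}$$
These will be increasingly accurate readings of the clock. Let $\phi_0$ be the identity. For $\xi=1,2$, let $\phi_\xi$ add 1 to $y$ and add $f_j(Y_j(X)-m_{n_j},\xi)$ to each $z_j$, where $f_j(-\infty,\xi)=0$.

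Since $Y_j$ depends only on $y,z_{j+1},\dots,z_k$, these maps are triangular. They are therefore Borel bijections preserving Lebesgue measure. Downward induction on $j$ gives the following property.

(∗) If $Y_j(X)$ is finite, then both $\phi_1$ and $\phi_2$ leave $z_{j+1},\dots,z_k$ unchanged and increase $Y_j$ by 1.

*Step 2: concentration.* Let $X_0$ be independent of the $\xi_i$ and uniformly distributed on
$$\mathcal B_0=\{|y|\le w_k,\ |z_j|\le w_{j-1}\text{ for }1\le j\le k\}.$$
Put $X_{i+1}=\phi_{\xi_i}X_i$. Consider the event that all $k$ markers satisfy the inequalities in Definition 1.4(ii) and that, for $1\le j\le k+1$,
$$\max_{n_j\le i\le n}|(K_i-m_i)-(K_{n_j}-m_{n_j})|\le2^{-j-1}w_{j-1}.\tag{1.7}$$
By Kolmogorov's maximal inequality, (1.7) fails with probability at most $4^j(n-n_j)/w_{j-1}^2\le2^{-j-3}$. The event thus has probability at least $3/4$. We claim that on this event
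$$|Y_j(X_i)-m_i|\le(1+2^{-j-1})w_j,\qquad 0\le j\le k,\quad n_j\le i\le n.\tag{1.8}$$

For $j=k$, this follows from (1.7) with index $k+1$. Suppose that it holds for some $j\ge1$. Put $u=Y_j(X_{n_j})-m_{n_j}$, so that $|u|\le2w_j$. By (∗), $Y_j(X_i)$ is nondecreasing in $i$. Definition 1.4(i) then shows that $z_j$ still has its initial value $z_j^0$ at time $n_j$. Also,
$$Y_j(X_i)-m_{n_j}=u+K_i-K_{n_j},\qquad i\ge n_j.$$
By the marker property, this quantity is at least $b_j$ from time $n_{j-1}$ on. From that time on, $z_j=z_j^0+c_j+u+e$ with $|e|\le2^{-j-1}w_{j-1}$. Consequently, for $i\ge n_{j-1}$,
$$Y_{j-1}(X_i)-m_i=(K_i-m_i)-(K_{n_j}-m_{n_j})-z_j^0-e.$$
Together with (1.7), this proves (1.8) for $j-1$.

Thus $X_n$ belongs with probability at least $3/4$ to
$$\mathcal B=\{X:|Y_j(X)-m_n|\le(1+2^{-j-1})w_j\text{ for }0\le j\le k\}.$$
On $\mathcal B$, the map $X\mapsto(Y_0,\dots,Y_k)$ agrees with an affine map of determinant $\pm1$. Hence
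$$|\mathcal B|\le|\mathcal B_0|\prod_{j\ge0}(1+2^{-j-1})\le\mathrm e\,|\mathcal B_0|.$$

*Step 3: the operators.* On $H=L^2(\mathbb R^{k+1})$, put $Sx=x\circ\phi_1^{-1}$ and $\widetilde Ux=x\circ\phi_2^{-1}$. Start the iteration for $(S,\widetilde U)$ at $x_0=1_{\mathcal B_0}$. Its $n$th iterate $\widetilde x_n$ is $|\mathcal B_0|$ times the density of $X_n$. By the Cauchy–Schwarz inequality,
$$\int_{\mathcal B}\widetilde x_n^2\ge\frac{9|\mathcal B_0|^2}{16|\mathcal B|}\ge\frac{\|x_0\|^2}5.$$
The set $\mathcal B$ is covered by at most $4w_0$ sets of the form $\{s\le Y_0<s+1\}$. One of them, say $D$, satisfies $\int_D\widetilde x_n^2\ge\|x_0\|^2/(20w_0)$.

Define the contraction $Ux=\widetilde U(1_{D^c}x)$, and let $x_n$ be the iterate for $(S,U)$. This modification kills the walker when it makes a move of type 2 from $D$. By (∗), a walker that moves from $D$ never returns there. Therefore $x_n=\widetilde x_n$ on $D$.

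Again by (∗), $\phi_1=\phi_2$ on $D$. On $\phi_1(D)$ we thus have $Ux_n=0$ and $Sx_n=x_n\circ\phi_1^{-1}$. It follows that $\|(S-U)x_n\|^2\ge\|x_0\|^2/(20w_0)$. □

The next two lemmas supply markers. Let $a>0$ be the least value of $\alpha$ on $\Theta$.

**Lemma 1.6.** *There is a constant $\Gamma_0$, depending only on $\Theta$, with the following property. Let $w_0\ge1$, and suppose that, for $j\ge1$,*
$$w_j\ge2w_{j-1},\qquad0<\Delta_j\le\Delta_0,\qquad\Delta_j^2w_{j-1}^2\ge\Gamma_08^jw_j.\tag{1.9}$$
*Let $0\le h\le w_1$ be an integer, $\ell_j=\lceil10w_j/a\rceil$ and $L_j=2\ell_j+h$. These numbers form a scale. Moreover, let $\theta,\theta'\in\Theta$ differ only in the free coordinate, by $\Delta_j$. Then $\ell_j$ copies of $\theta$, followed by any $h$ controls and then $\ell_j$ copies of $\theta'$, form a marker of level $j$.*

*Proof.* Let $\lambda,\lambda'$ be the values of $\alpha/(\alpha+\beta)$ at $\theta,\theta'$. Then $\Delta_j\lesssim|\lambda-\lambda'|\le1$, and $N_j\lesssim w_j$. For large $\Gamma_0$, (1.9) implies
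$$|\lambda-\lambda'|^2w_{j-1}^2\ge144\cdot8^{j+1}N_j.\tag{1.10}$$
In particular, (1.6) holds.

Fix $j$. Write $\ell=\ell_j$, $L=L_j$, $w=2w_j$, $d=2^{-j-1}w_{j-1}$, $\eta=2^{-j-3}$ and $\nu=\sqrt{L/\eta}$. By (1.10), $6\nu\le d|\lambda-\lambda'|$, so $1\le\nu\le w$. Put $Z_i=\#\{l<i:\xi_l=1\}$. By Kolmogorov's inequality, with probability at least $1-\eta$,
$$|K_i-\mathbb EK_i|\le\nu,\qquad|Z_i-\mathbb EZ_i|\le\nu,\qquad0\le i\le L.$$
We work on this event. Put $b=\mathbb EK_L-2w$. Let $f(y,\xi)=1/(\lambda-\lambda')$ if $\xi=1$ and $2w\le y<b$, and let $f=0$ otherwise.

For $|y|\le w$, let $\sigma$ and $\tau$ be the first times at which $y+K_i\ge2w$ and $y+K_i\ge b$, respectively. The mean $\mathbb EK_i$ increases by at least $5w$ along each of the two constant parts of the word. Hence $\sigma\le\ell$ and $\ell+h<\tau\le L$.

We have $\mathbb EZ_i=\lambda\mathbb EK_i$ for $i\le\ell$. For $i\ge\ell+h$, we have $\mathbb EZ_i=\lambda'\mathbb EK_i+c'$ with a constant $c'$. Both thresholds are overshot by less than 1, so
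$$|Z_\sigma-\lambda(2w-y)|\le3\nu,\qquad|Z_\tau-c'-\lambda'(b-y)|\le3\nu.$$
Thus $\sum_{i<L}f(y+K_i,\xi_i)=(Z_\tau-Z_\sigma)/(\lambda-\lambda')$ is within $d$ of $c+y$, where $c=(c'+\lambda'b-2\lambda w)/(\lambda-\lambda')$. □

For random controls we use a matched filter, the standard correlation method for estimating a delay in signal processing.

**Lemma 1.7.** *Let the $\theta_i$ be independent and identically distributed, and suppose that $(1-\alpha_0)r_0/\alpha_0$ is not almost surely constant. For all large $w$, there is an integer $L(w)=O(w^{3/2})$ such that, with probability at least $1-w^{-1/2}$, the first $L(w)$ controls form a $(w,w^{9/10},w^{-1/2})$-marker. The constants may depend on the law of $\theta_0$.*

*Proof.* We use the joint law, under which the pairs $(\theta_i,\xi_i)$ are independent and identically distributed. Put
$$\mu=\mathbb P(\xi_0\ne0),\qquad\zeta(\xi)=1_{\xi=1}-\mu^{-1}\mathbb P(\xi_0=1)1_{\xi\ne0},\qquad g_i=\mathbb E(\zeta(\xi_i)\mid\theta_i).$$
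Both $\zeta(\xi_i)$ and $g_i$ are centered and bounded by 1. By hypothesis, $v=\mathbb E\,g_0\zeta(\xi_0)=\mathbb Eg_0^2>0$.

Let $\ell=\lceil w/\mu\rceil$, $R=\lceil\sqrt\ell\,\rceil$ and $L=8\ell R$. For $0\le s<R$, put
$$\sigma_s=\sum_{(8s+1)\ell\le i<(8s+3)\ell}g_i,\qquad I_s=[(8s+2)\ell,(8s+6)\ell).$$
Define $f(y,\xi)=\mu\sigma_s\zeta(\xi)/(vR)$ when $y/\mu\in I_s$, and $f=0$ elsewhere. This function depends only on the controls. It satisfies Definition 1.4(i) with $b=\mu(L-2\ell)$.

For an integer $|h|\le\ell$, consider
$$Z(h)=\sum_{s<R}\sigma_s\sum_{i:\,i+h\in I_s}\zeta(\xi_i).$$
The $R$ summands are independent. Each has mean $v(\ell+h)$ and $L^{20}$ norm $O(\ell)$. The Marcinkiewicz–Zygmund inequality gives $\|Z(h)-\mathbb EZ(h)\|_{L^{20}}=O(\ell\sqrt R)$. By Markov's inequality and a union bound, outside an event of probability $O(\ell^{-3/2})$,
$$|Z(h)-vR(\ell+h)|\le R\ell^{7/8}\quad\text{for all }|h|\le\ell.\tag{1.11}$$
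By Hoeffding's inequality, outside another event of probability $o(1/\ell)$, the sums of $g_i$, of $\zeta(\xi_i)$ and of $1_{\xi_i\ne0}-\mu$ over every integer interval $J\subset[0,L)$ have modulus at most $\sqrt{|J|}\log\ell$.

Assume all these bounds. Let $|y|\le w$ and $h=\lfloor y/\mu\rfloor$. Since $|K_i-\mu i|\le\sqrt L\log\ell=o(\ell)$, we have $y+K_L\ge b$ for large $w$. The set $\{i<L:(y+K_i)/\mu\in I_s\}$ is an interval whose endpoints are within $O(\sqrt L\log\ell)$ of those of $I_s-h$. Hence, by (1.11),
$$\sum_{i<L}f(y+K_i,\xi_i)=\frac\mu{vR}Z(h)+O\big(\ell^{1/2}L^{1/4}\log^{5/2}\ell\big)=\mu\ell+y+O\big(\ell^{7/8}\log^{5/2}\ell\big).$$
For large $w$, the error is at most $w^{9/10}$ and the exceptional events have total probability at most $1/w$. By Markov's inequality, their conditional probability given the controls exceeds $w^{-1/2}$ with probability at most $w^{-1/2}$. □

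## 2. Main results

For a word of length $n$, put $\varepsilon_i=|\theta_i-\theta_{i-1}|$ for $1\le i<n$. A *change* is an index with $\varepsilon_i\ne0$. Let $V_p$ be the $\ell^p$ norm of $(\varepsilon_i)$, and let $p'$ be the exponent conjugate to $p$.

**Theorem 2.1.** *The following estimates hold for all $n\ge1$, with constants depending only on $\Theta$.*

(a) *Every word of length $n$ satisfies $W_n\gtrsim n^{-1/4}$.*

(b) *For every integer $k\ge0$,*
$$\sup\{W_n:\text{the word has at most }k\text{ changes}\}\asymp n^{-1/2^{k+2}}.$$

(c) *For $1\le p\le\infty$ and $0<V\le1$,*
$$\sup\{W_n:V_p\le V\}\asymp n^{-1/4}+V^{\gamma(p)},\qquad
\gamma(p)=\begin{cases}p/(3p-2),&1\le p\le2,\\ p/(4p-4),&2\le p<\infty,\\1/4,&p=\infty.\end{cases}$$

*Linear problems suffice for all the lower bounds. In (b) and (c), two coordinates of the controls may be constant and the third monotone.*

*Proof.* We first prove the upper bounds. Let $\|x_0-x^*\|\le1$ with $x^*\in\Omega$. Put $\rho_i=\rho(x_i)$ and $\delta_i=\|x_{i+1}-x_i\|$. Nonexpansiveness gives $\|x_i-x^*\|\le1$ and $\|x_i-T_{\theta_{i-1}}x_i\|\le\delta_{i-1}$. By Lemma 1.1,
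$$\sum_i\rho_i^2\lesssim1,\qquad\delta_i\lesssim\rho_i,\qquad\rho_i^2\lesssim\delta_{i-1},\qquad\delta_i-\delta_{i-1}\lesssim\varepsilon_i\rho_i.\tag{2.1}$$
In particular, some $i_0<n$ has $\delta_{i_0}\lesssim n^{-1/2}$.

Between changes, $\delta_i$ does not increase. At a change, (2.1) and $\delta_{i-1}\le2$ give $\delta_i\le c_1\sqrt{\delta_{i-1}}$ for a constant $c_1$. Enlarge $c_1$ so that also $\delta_{i_0}\le c_1^2n^{-1/2}$. By induction, after $j$ further changes we have $\delta_i\le c_1^2n^{-1/2^{j+1}}$. Since $\rho_n^2\lesssim\delta_{n-1}$, this proves the upper bound in (b).

Let $1\le p\le2$ and $\delta=\max_{i_0\le i<n}\delta_i$. The vector $(\rho_i)_{i_0<i<n}$ has $\ell^2$ norm $\lesssim1$ and $\ell^\infty$ norm $\lesssim\sqrt\delta$. Summing the last estimate in (2.1) and using Hölder's inequality, we get
$$\delta\lesssim n^{-1/2}+V\delta^{1/2-1/p'}.$$
Hence $\delta\lesssim n^{-1/2}+V^{2\gamma(p)}$, which gives the required bound on $\rho_n$.

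Let $p\ge2$ and $L=\min\{n,\lceil V^{-p'}\rceil\}$. This time choose $i_0\in[n-L,n)$ with $\delta_{i_0}\lesssim L^{-1/2}$. Then
$$\rho_n^2\lesssim\delta_{n-1}\lesssim L^{-1/2}+VL^{1/p'-1/2}\lesssim L^{-1/2}\le n^{-1/2}+V^{p'/2}.$$
This completes the upper bound in (c).

We turn to the lower bounds. For (a), apply Lemma 1.5 to the scale $w_j=16^{j+1}\sqrt n$, $L_j=1$, for which $\kappa(n)=0$.

For (b) and (c), let $0<\Delta\le\Delta_0$ and $q\ge1$, and let $0\le h\le q^2\Delta^{-2}$ be an integer. Put
$$\Gamma=\max\{32,\Gamma_0\},\qquad w_j=\Gamma^{j+3}\Delta^{-2}q^{2^j},\qquad\Delta_j=2^{-j}\Delta\quad(j\ge1),$$
with $w_0$ given by the same formula. Then $\Delta_j^2w_{j-1}^2=4^{-j}\Gamma^{j+1}w_j$, so Lemma 1.6 applies.

Form a word of length $n$ that is constant at first and ends with the markers of that lemma, of levels $\kappa(n),\dots,1$. Each marker starts at the current value of the control and raises the free coordinate by $\Delta_j$ in $h+1$ equal increments. The total rise is less than $\Delta$, so the word can be placed in $\Theta$. Lemma 1.5 and a direct computation give
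$$G_n\gtrsim\Delta q^{-1/2},\qquad V_p\le\Delta(h+1)^{-1/p'}.\tag{2.2}$$

For (b), take $\Delta=\Delta_0$, $h=0$ and $q=n^{1/2^{k+1}}$. Then $w_k^2\ge8^{k+2}n$, so there are $\kappa(n)\le k$ changes, and $G_n\gtrsim n^{-1/2^{k+2}}$.

For (c) with $p\le2$, take $\Delta=\Delta_0V^{\gamma(p)}$, $q=1$ and $h=\lfloor\Delta^{-2}\rfloor$. With $p\ge2$, take $\Delta=\Delta_0$, $q=V^{-p'/2}$ and $h=\lfloor V^{-p'}\rfloor$. In both cases, (2.2) gives $V_p\le V$ and $G_n\gtrsim V^{\gamma(p)}$. Together with (a), this completes the proof. □

In particular, constant controls have the optimal order $n^{-1/4}$. For $n\ge2$, as few as $\lceil\log_2\log_2n\rceil$ changes can leave the $n$th residual bounded below by a constant.

We next consider norm convergence. Call a problem *odd* if $C=-C$, the operators $S,A,B,M$ are odd, and $F(-x,-y)=F(x,y)$. Linear problems are odd.

**Theorem 2.2.** (a) *If the problem is odd and $\sum_n|\theta_n-\theta|^2<\infty$ for some $\theta\in\Theta$, then (1.1) converges in norm to a point of $\Omega$.*

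(b) *There is a sequence $\theta_n\to\theta$ in $\Theta$, with two coordinates constant and the third monotone, such that*
$$\sum_n|\theta_n-\theta|^s<\infty\quad\text{for every }s>2,$$
*and such that (1.1) fails to converge in norm for some linear problem and some $x_0$.*

*Proof.* (a) Lemma 1.1(b) gives $\sum\rho(x_n)^2<\infty$. By Lemma 1.1(c) and the Cauchy–Schwarz inequality, the numbers $d_n=\|x_{n+1}-T_\theta x_n\|$ are summable. Moreover,
$$\|x_n-T_\theta^{n-m}x_m\|\le\sum_{i\ge m}d_i,\qquad n\ge m.$$
The mapping $T_\theta$ is odd, and its orbits converge in norm by Lemmas 1.1 and 1.2. Hence $\{x_n\}$ is a Cauchy sequence. Its limit has residual zero.

(b) Put $h=0$, $w_j=\Gamma2^{j^2}$ for $j\ge0$, and
$$\Delta_j=\frac{(\Gamma_08^jw_j)^{1/2}}{w_{j-1}}=(\Gamma_0/\Gamma)^{1/2}\,2^{-j^2/2+7j/2-1},\qquad j\ge1.$$
Choose $\Gamma\ge1$ so large that $\sum_{j\ge1}\Delta_j\le\Delta_0$. Then Lemma 1.6 applies. Start the free coordinate at its lower endpoint. Raise it by $\Delta_j$ at the midpoint of the time interval $[N_{j-1},N_j)$, and make no other changes.

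Each of these blocks, read backwards, is a marker of level $j$. Lemma 1.5 gives $G_n(\theta_{n-1},\dots,\theta_0)\ge(20w_0)^{-1/2}$ for all $n$. Lemma 1.3 now provides the required problem.

The $j$th block has length $O(2^{j^2})$, and on it $|\theta_n-\theta|\le\sum_{l\ge j}\Delta_l=O(2^{-j^2/2+4j})$. This proves summability for every $s>2$. □

Thus the familiar condition $\sum|\theta_{n+1}-\theta_n|<\infty$ does not secure norm convergence, even for linear data.

For random controls, the answer depends on whether the problem is chosen before or after the controls are drawn. The comparison in part (a) below adapts the device of altering one step, which is standard in the theory of algorithmic stability; see [10].

**Theorem 2.3.** (a) *Fix a problem and $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$. If $(\theta_0,\dots,\theta_{n-1})$ is exchangeable, for example a uniformly shuffled word, then*
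$$\big(\mathbb E\rho(x_n)^2\big)^{1/2}\lesssim n^{-1/4}.$$
*For independent, identically distributed controls with any given law, and for each $n$, the reverse estimate holds for some fixed linear problem and starting point.*

(b) *Let the controls be independent and identically distributed, and suppose that $(1-\alpha_0)r_0/\alpha_0$ is not almost surely constant. Then, almost surely, $\limsup_nW_n>0$, and there is a linear problem, depending on the controls, for which (1.1) fails to converge in norm from some $x_0$.*

*Proof.* (a) We use the notation of (2.1). For $i<n$, let $x^{(i)}$ be the point obtained from $x_0$ by applying the word with its $i$th control omitted. By exchangeability, $x^{(i)}$ has the law of $x_{n-1}$. By nonexpansiveness, $\|x^{(i)}-x_n\|\le\delta_i$. Lemma 1.1(b) yields
$$\mathbb E\rho_{n-1}^2\lesssim\mathbb E\big(\|x^{(i)}-x^*\|^2-\|x_n-x^*\|^2\big)\le2\,\mathbb E\delta_i.$$
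Averaging over $i$ and using $\sum\delta_i^2\lesssim1$, we get $\mathbb E\rho_{n-1}^2\lesssim n^{-1/2}$. Since $\rho_n\le\rho_{n-1}+6\delta_{n-1}\lesssim\rho_{n-1}$, the upper bound follows.

For a linear problem with independent, identically distributed controls, $\mathbb Ex_n$ is the iterate for a constant control in $\Theta$ with
$$\bar\alpha=\mathbb E\alpha_0,\qquad\bar r=\frac{\mathbb E[(1-\alpha_0)r_0]}{1-\bar\alpha}.$$
In this case $\rho$ is a seminorm, so $\mathbb E\rho(x_n)\ge\rho(\mathbb Ex_n)$. Theorem 2.1(a) gives the lower bound.

(b) Fix $0<\epsilon<1$. Put $w_j=w_{j-1}^{21/20}$ and $L_j=L(2w_j)$, with $L(\cdot)$ from Lemma 1.7. The numbers $w_j$ grow doubly exponentially, and $N_j=O(jw_{j-1}^{63/40})$. If $w_0$ is large enough, we therefore obtain a scale satisfying
$$(2w_j)^{9/10}\le2^{-j-1}w_{j-1},\qquad(2w_j)^{-1/2}\le\epsilon2^{-j-3},\qquad j\ge1.$$
By Lemma 1.7, any prescribed block of $L_j$ controls, read in a prescribed direction, is a marker of level $j$ except with probability at most $\epsilon2^{-j-3}$.

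The function $W_n$ is lower semicontinuous, hence measurable. Lemma 1.5 gives
$$\mathbb P\big(W_n\ge(80w_0)^{-1/2}\big)\ge1-\epsilon\quad\text{for every }n.$$
By Fatou's lemma, this inequality for $W_n$ holds infinitely often with probability at least $1-\epsilon$.

Also, with probability at least $1-\epsilon$, every block $[N_{j-1},N_j)$, read backwards, is a marker of level $j$. On that event, Lemmas 1.5 and 1.3 give a linear problem without norm convergence. Letting $\epsilon\to0$ completes the proof. □

The same construction yields arbitrarily slow convergence for a single problem.

**Corollary 2.4.** *Let $\eta_n>0$ and $\eta_n\to0$. There are a linear problem, a starting point, and controls with two coordinates constant and the third monotone, such that $\limsup_n\rho(x_n)/\eta_n=\infty$.*

*Proof.* Choose $n_1,n_2,\dots$ with $n_{l+1}\ge2n_l$ and $\eta_{n_l}\le8^{-l}$. Just before time $n_l$, insert the markers used for (2.2), with $\Delta=2^{-l}\Delta_0$, $q=1$ and $h=0$. They occupy fewer than $n_l/2$ steps, and the total rise over all $l$ is at most $\Delta_0$. Lemma 1.5 places no restriction on the earlier controls, so $G_{n_l}\gtrsim2^{-l}$.

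Choose linear problems and unit vectors $v_l$ that realize these bounds up to a constant. Take the Hilbert direct sum of the problems and start at $\bigoplus_l2^{-l}v_l$. Then $\rho(x_{n_l})\gtrsim4^{-l}\ge2^l\eta_{n_l}$. □

**Remark 2.5.** Forward steps are not responsible for these phenomena. Suppose that $\alpha$ is the free coordinate, and fix $t$. The operator $J=(3I+U)/4$ is invertible and firmly nonexpansive. Hence
$$F(x,y)=t^{-1}\langle(J^{-1}-I)x,y-x\rangle$$
satisfies (R1)–(R4). With $A=B=M=0$, we have $Q_t=J$, and (1.5) holds with $\beta=(1-\alpha)/4$. The examples in Theorems 2.1 and 2.2 can therefore be realized with one linear nonexpansive mapping and one monotone bifunction. We make no claim that they can be realized with metric projections or proximal mappings.
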